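# On Testing of Uniform Samplers with Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbarik tests a uniform sampler for Boolean formulas with a number of samples independent of the number $N$ of solutions. Its soundness needs the sampler to be *non-adversarial*: on the formulas built by the tester, the sampler must follow the conditionals of one fixed distribution. This assumption does not survive a coin toss. A random choice between two non-adversarial samplers can be far from uniform and still look perfect to Barbarik. We ask *whether a sampler can be tested when it first draws a hidden state, independently of the formula submitted, and then follows a distribution that depends on that state.* Within each state, we assume that a solution's weight is proportional to its number of extensions in the submitted formula.

The answer depends on whether the tester's chain formulas give all retained solutions equally many extensions, as Barbarik's do. Let $0\le\varepsilon<\eta\le1$ be the tolerance and intolerance parameters, let $\delta$ be the error probability, and put $\eta^*=2\varepsilon/(1+\varepsilon)$. For $\eta>\eta^*$, we give a tester that uses unequal extensions, a reference sampler and the value of $N$. It draws $O(\eta\log(1/\delta)/(\eta-\eta^*)^3)$ samples, however many states there are. This is optimal for large $N$, and for $\eta\le\eta^*$ no bound independent of $N$ is possible.

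With equal extensions, the cost is $\Theta(\eta^{-2}\sqrt{1+I/\eta})$ for constant $\delta$, $2\varepsilon\le\eta\le1/8$ and large $N$. Here $I$ is a known bound on the $\chi^2$-information between state and output. Without such a bound, equal extensions require $\Omega(\sqrt N/\eta^2)$ samples.

## 1 Introduction

Samplers for Boolean formulas often trade guarantees for speed, and their outputs alone cannot certify them: testing uniformity on $N$ solutions takes about $\sqrt N$ samples. Chakraborty and Meel (2019) avoided this barrier by running the sampler on further formulas. Their tester Barbarik keeps two solutions, uses chain formulas to give both the same number of extensions, and checks that they are returned equally often. It is sound if the sampler then follows its original distribution conditioned on the two solutions.

Randomized programs are not closed under this assumption. Take an unconstrained formula on $n$ variables, and let $w(x)=2^{|x|}$, where $|x|$ counts the true variables. Toss a coin, and sample with weights $w$ on heads and $1/w$ on tails. Each branch is non-adversarial, and the output is at $\ell_1$-distance $2-o(1)$ from uniform. Yet between any two solutions $x,y$, the first is chosen with probability
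$$\frac12\cdot\frac{w(x)}{w(x)+w(y)}+\frac12\cdot\frac{w(y)}{w(x)+w(y)}=\frac12 .$$

The coin is a small instance of *hidden state*. A randomly chosen heuristic, a hash cell, or a pool of candidate solutions can play the same role. We are therefore led to ask *whether the non-adversarial assumption can be required only after conditioning on a state that the tester never sees.*

Our main contribution is a tight answer, for the model of Definition 2 and for $0\le\varepsilon<\eta\le1$. Let
$$\eta^*=\frac{2\varepsilon}{1+\varepsilon}.$$

1. **Above $\eta^*$, hidden state of any size can be handled.** Our tester Raktabija¹ keeps all solutions and clones one random solution many times. Given $N$ and a reference sampler, it draws $O(\eta\log(1/\delta)/(\eta-\eta^*)^3)$ samples (Theorems 1–3). The setting $\varepsilon=0.6$, $\eta=0.9$ of the Barbarik experiments lies in this range.

2. **The threshold and the cubic exponent are exact.** For fixed $\eta<\eta^*$, every tester needs $\Omega(\sqrt N)$ samples. For $\eta>\eta^*$ and large $N$, every tester needs as many samples as Raktabija, up to a constant (Theorems 4 and 5).

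3. **Unequal extensions are necessary.** Consider testers that keep any set of solutions but extend them equally. For $\eta\le1/8$ they need $\Omega(\sqrt N/\eta^2)$ samples, even when $\varepsilon=0$. If the state leaks at most $I$ about the output, their optimal cost is $\Theta(\eta^{-2}\sqrt{1+I/\eta})$ for constant $\delta$, $2\varepsilon\le\eta\le1/8$ and large $N$ (Theorems 6 and 7).

For fixed $\varepsilon<\eta\le1/8$ and $\delta$, a known bound $I\ge1$, and large $N$, the optimal costs are as follows.

| | Equal extensions | Arbitrary extensions |
|---|---|---|
| $\eta>\eta^*$ | $\Theta(\sqrt I)$ | $\Theta(1)$ |
| $\eta<\eta^*$ | $\Theta(\sqrt I)$ | $\Theta(\sqrt I)$ |

Our assumption allows arbitrary mixtures, but it concerns more formulas than Barbarik's, so neither assumption implies the other. The results are theoretical, and we do not claim that any particular implementation satisfies the assumption.

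¹ In Indian mythology, every fallen drop of Raktabija's blood became a copy of him.

## 2 Notations and Preliminaries

Fix a CNF formula $\varphi$ with solution set $R$, and let $N=|R|\ge2$. Let $U$ be uniform on $R$, and let $U_T$ be uniform on $T\subseteq R$. We write $u_+=\max(u,0)$, $\mathbb E[f;H]=\mathbb E[f\mathbf 1_H]$ and $w(T)=\sum_{x\in T}w(x)$. Throughout, $0\le\varepsilon<\eta\le1$ and $0<\delta\le1/4$.

### 2.1 Generators and Hidden State

A generator $\mathcal G$ returns a random solution of its input formula, independently on each call. Let $D$ be its output distribution on $\varphi$, and put $p(x)=N\,D(x)$.

We call $\mathcal G$ an *$\varepsilon$-additive almost-uniform generator* ($\varepsilon$-AAU) if, on every satisfiable formula, each solution has between $1-\varepsilon$ and $1+\varepsilon$ times its uniform probability. It is *$\eta$-far* if $\|D-U\|_1\ge\eta$.

**Definition 1.** A *kernel* is a satisfiable CNF formula $\hat\varphi$ whose variables include those of $\varphi$ and whose solutions all project into $R$. The *multiplicity* $\mu(x)$ is the number of its solutions projecting to $x$. Its *base* is $T=\{x:\mu(x)>0\}$. The kernel is *balanced* if $\mu$ is constant on $T$.

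Outputs on kernels are always projected to $R$. For a distribution $P$ with $P(T)>0$, let $P^\mu(x)=\mu(x)P(x)/\sum_y\mu(y)P(y)$. A perfect generator follows $U^\mu$. For a balanced kernel, $P^\mu$ is $P$ conditioned on $T$.

**Definition 2.** $\mathcal G$ is a *hidden-state sampler* if there are a random variable $\theta$ and distributions $D_\theta$ on $R$, neither depending on the kernel, with the following property. On each kernel, including $\varphi$, the output can be generated by drawing $\theta$ and then sampling from $D_\theta^\mu$. If $D_\theta(T)=0$, the output may be any element of $T$.

The *leakage* of this representation is
$$\mathbb E_\theta\,\chi^2(D_\theta\|D)=\sum_{x:D(x)>0}\frac{\operatorname{Var}_\theta D_\theta(x)}{D(x)}.$$

A single state gives the non-adversarial assumption, extended to all kernels, and has leakage zero. With $k$ states the leakage is at most $k-1$, because $\Pr[\theta]D_\theta(x)\le D(x)$.

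### 2.2 Sampler Verifier

**Definition 3.** An *$(\varepsilon,\eta,\delta)$-verifier* for a class of samplers accepts every $\varepsilon$-AAU generator and rejects every $\eta$-far member of the class, each with probability at least $1-\delta$. It knows $N$ and can sample from $U$. Its *cost* is the maximum number of samples it draws from $\mathcal G$. It is *balanced* if all kernels it submits are balanced.

As for Barbarik, completeness carries no assumption beyond almost-uniformity. Our lower bounds allow adaptive verifiers that know $R$ and have unlimited computation.

### 2.3 Estimators

The first lemma is the multiplicative Chernoff bound.

**Lemma 1.** *Let $0\le a\le1$ and $0<g\le2$. Suppose a coin has head probability at most $e_0(1+a)$ or at least $e_0(1+a+g)$. Comparing its frequency in $t$ tosses with $e_0(1+a+g/2)$ identifies the case with error at most $\exp(-te_0g^2/32)$.*

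The second is Levin's work-investment strategy, in the form of Berman, Raskhodnikova and Yaroslavtsev (2014) and Goldreich (2014). Suppose we can draw random objects, each with a score $\xi\in[0,2]$, and that some objects are designated *clean*. Suppose a test at precision $g$ uses $Q(g)$ samples, passes clean objects, and flags objects with $\xi\ge g$, with error at most $1/3$.

For $0<\lambda\le1$, the procedure $\mathsf{Search}(\lambda)$ runs over all $j\ge1$ with $g_j=2^j\lambda/16\le2$. It draws $n_j=3j^22^j$ objects and tests each at precision $g_j$, with the error reduced to $1/(40j^2n_j)$. It *fails* if any object is flagged.

**Lemma 2.** *$\mathsf{Search}(\lambda)$ uses $O(\sum_jj^32^jQ(g_j))$ samples. It fails with probability at most $1/20$ if all objects are clean, and with probability at least $9/10$ if $\mathbb E\xi\ge\lambda/4$.*

*Proof.* Error reduction costs a factor $O(j)$, and the errors sum to less than $1/20$. Since $\xi\le g_1+\sum_jg_j\mathbf 1[\xi\ge g_j]$, the bound $\mathbb E\xi\ge\lambda/4$ gives $\sum_j2^j\Pr[\xi\ge g_j]\ge2$. Hence $\Pr[\xi\ge g_j]\ge2^{-j}/j^2$ for some $j$. Level $j$ then draws such an object except with probability $e^{-3}$. ∎

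### 2.4 Chain Formulas

**Lemma 3** (Chakraborty, Fried, Meel and Vardi 2015). *For every odd $\tau<2^m$ there is a chain formula $\psi_{\tau,m}$ on $m$ variables with exactly $\tau$ solutions. It has a CNF representation with at most $m$ clauses.*

## 3 Background

Uniformity testing from ordinary samples has complexity $\Theta(\sqrt N/\eta^2)$ (Paninski 2008). Conditional samples remove the dependence on $N$ (Canonne, Ron and Servedio 2015; Chakraborty et al. 2016). Narayanan (2021) estimates the distance from uniform to within $\Delta$ using $\widetilde O(\Delta^{-2})$ ordinary and pair-conditional samples. Non-adaptive conditional testers still need $\Omega(\log N)$ samples (Acharya, Canonne and Kamath 2018).

Barbarik brought conditional sampling to formulas. Its stated cost is $\widetilde O((\eta-\varepsilon)^{-4})$. Meel, Pote and Chakraborty (2020) restate this with $\eta-2\varepsilon$, rename the assumption *subquery consistency*, and treat weighted samplers, as do Pote and Meel (2022). Bhattacharyya et al. (2024) assume self-reducibility instead. In all these works, one distribution governs every conditioned input.

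In choice theory this consistency is Luce's axiom, and our hidden-state samplers correspond to mixed logit models (McFadden and Train 2000). Pairs are known not to identify even two-component mixtures (Chierichetti, Kumar and Tomkins 2018). The opening example is an instance of that phenomenon.

Raktabija combines several familiar ideas:

- Chain formulas were introduced to encode weights.
- Evaluating the probabilities of random points tests uniformity (Canonne and Rubinfeld 2014).
- Certifying a quantity from one side only goes back to Goldwasser and Sipser (1986).
- Unobserved heterogeneity attenuates odds ratios (Neuhaus, Kalbfleisch and Hauck 1991).

To our knowledge, the testing problem for hidden-state samplers, its threshold, and the separation between balanced and unbalanced kernels are new.

## 4 Raktabija Algorithm

In this section $\eta>\eta^*$ and $\gamma=\eta-\eta^*$.

The subroutine $\mathsf{Clone}(\varphi,y,\tau)$ takes $m=\lceil\log_2(\tau+1)\rceil$ fresh variables $\mathbf a$ and returns
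$$\varphi(x)\ \wedge\ \big(x=y\to\psi_{\tau,m}(\mathbf a)\big)\ \wedge\ \big(x\ne y\to\mathbf a=\mathbf 0\big).$$
The condition $x\ne y$ is a single clause. So if $\varphi$ has $n$ variables, this adds $O(nm)$ clauses and needs no further variables. The solution $y$ gets multiplicity $\tau$, and every other solution gets multiplicity one.

Say that a sample *escapes* if it does not project to $y$. A perfect generator escapes with probability $e_0=(N-1)/(N-1+\tau)$. If $D$ underweights $y$, we expect more escapes. The key point is that hidden state can only increase the escape probability, so it cannot conceal an underweighted solution. Underweighted solutions alone determine the distance, since $\|D-U\|_1=2\,\mathbb E_U(1-p)_+$.

**Algorithm 1** Raktabija$(\mathcal G,U,N,\varepsilon,\eta,\delta,\varphi)$

```
 1: γ ← η − 2ε/(1+ε)
 2: τ ← least odd integer ≥ 2η(N−1)/γ;  e0 ← (N−1)/(N−1+τ)
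 3: for each of ⌈4 ln(1/δ)⌉ rounds do
 4:    for each j ≥ 1 with g_j = 2^j·γ/16 ≤ 2 do
 5:       n_j ← 3j²·2^j;  t_j ← ⌈32 ln(40 j² n_j)/(e0·g_j²)⌉
 6:       repeat n_j times
 7:          draw y from U
 8:          draw t_j samples from G(Clone(φ, y, τ))
 9:          if the fraction of escapes exceeds e0(1 + ε + g_j/2)
10:             mark the round as failed
11: return REJECT if at least half the rounds failed, else ACCEPT
```

All formulas can be chosen before any sample from $\mathcal G$ is seen.

### 4.1 Theoretical Analysis

Write $s=\tau/(N-1)$, so that $e_0=1/(1+s)$. Since $2\eta/\gamma\le s\le4\eta/\gamma$,
$$\frac{\gamma}{5\eta}\le e_0\le\frac{\gamma}{2\eta}.\tag{1}$$

Let $e(y)$ be the escape probability of $\mathcal G$, and call $y$ clean if $e(y)\le(1+\varepsilon)e_0$. Each round is $\mathsf{Search}(\gamma)$ with the test of Lemma 1. By Hoeffding's inequality, it suffices that each round is correct with probability $9/10$.

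**Completeness**

**Theorem 1.** *If $\mathcal G$ is $\varepsilon$-AAU, Raktabija accepts with probability at least $1-\delta$.*

*Proof.* Summing the AAU bound over the $N-1$ escaping solutions shows that every $y$ is clean. Apply Lemma 2. ∎

**Soundness**

Soundness needs only one inequality.

**Definition 4.** $\mathcal G$ *does not overreact* if cloning $y$ multiplies its odds by at most $\tau$. That is, for every $y\in R$,
$$e(y)\ge f(D(y)),\qquad\text{where } f(d)=\frac{1-d}{1-d+\tau d}.$$

**Theorem 2.** *Hidden-state samplers do not overreact. If $\mathcal G$ does not overreact and is $\eta$-far, Raktabija rejects with probability at least $1-\delta$.*

*Proof.* The base of the cloned formula is all of $R$, so a hidden-state sampler has $e(y)=\mathbb E_\theta f(D_\theta(y))$. The function $f$ is convex on $[0,1]$, and Jensen's inequality gives the first claim.

For the second, put $\alpha_0=\eta^*/2$, so that $1/(1-\alpha_0)=1+\varepsilon$. Define
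$$v(y)=(1-e_0)(1-p(y))_+,\qquad \xi(y)=(v(y)-\alpha_0)_+ .$$
By (1),
$$\mathbb E_Uv\ge\Big(1-\frac\gamma{2\eta}\Big)\frac\eta2=\alpha_0+\frac\gamma4,$$
and hence $\mathbb E_U\xi\ge\gamma/4$.

Suppose $\xi(y)>0$. Then $p(y)<1$, so
$$\frac{\tau D(y)}{1-D(y)}=\frac{s(N-1)p(y)}{N-p(y)}\le s\,p(y).$$
Consequently
$$\frac{e(y)}{e_0}\ge\frac{1+s}{1+s\,p(y)}=\frac1{1-v(y)}\ge\frac1{1-\alpha_0}+\xi(y)=1+\varepsilon+\xi(y).$$
Thus the test of Lemma 1 flags $y$ when $\xi(y)\ge g$, and Lemma 2 applies. ∎

**Query Complexity**

**Theorem 3.** *Raktabija has cost $O(\eta\log(1/\delta)/(\eta-\eta^*)^3)$.*

*Proof.* By (1), a round costs $O\big(\sum_jj^32^j/(e_0g_j^2)\big)=O\big(\eta\gamma^{-3}\sum_jj^32^{-j}\big)=O(\eta/\gamma^3)$. ∎

## 5 Optimality

Both lower bounds use one family of samplers. For $0<\alpha<1$ and $\theta\in R$, let $D_\theta$ return $\theta$ with probability $\alpha$ and a uniform solution otherwise.

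Let $\mathcal G_\alpha$ be the hidden-state sampler whose state is uniform on $R$. For a list $A$ of $k$ solutions, let $\mathcal G_{\alpha,A}$ take its state from a uniformly random position of $A$. Every sampler in this section extends its chosen projection uniformly, and is perfect on formulas that are not kernels.

**Lemma 4.** *Suppose $k\ge1$ and $2\alpha(1-k/N)\ge\eta$. A verifier for $k$-state samplers with cost at most $\sqrt k$ accepts $\mathcal G_\alpha$ with probability at most $2\delta$.*

*Proof.* On $\varphi$, the sampler $\mathcal G_{\alpha,A}$ is at distance at least $2\alpha(1-k/N)$ from $U$. It is therefore accepted with probability at most $\delta$.

Choose the entries of $A$ independently and uniformly, and draw in advance the positions used by the $t\le\sqrt k$ calls. These positions are distinct with probability at least $1-\binom t2/k\ge1/2$. Conditioned on that event, the states are independent and uniform on $R$, exactly as for $\mathcal G_\alpha$. ∎

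**Lemma 5.** *Let $\beta=\alpha/(1-\alpha)$. Fix a kernel and put $P=U^\mu$. Then $\mathcal G_\alpha$ outputs $x$ with probability $r(x)P(x)$, where*
$$r=1+\beta(u-\mathbb E_Pu)\ \ge\ 1-\alpha$$
*for some function $u:R\to[0,1]$.*

*Proof.* Let $\nu=\mu/\mathbb E_U\mu$ and $u=1/(1+\beta\nu)$. Then $P(x)=\nu(x)/N$ and
$$D_\theta^\mu(x)=\nu(x)\big(1/N+\beta\,\mathbf 1[x=\theta]\big)\,u(\theta).$$
Averaging over $\theta$ gives $r(x)=\mathbb E_Uu+\beta u(x)$. The identity $\mathbb E_Pr=1$ gives $\mathbb E_Uu=1-\beta\,\mathbb E_Pu$. Finally, $r\ge\mathbb E_Uu\ge1/(1+\beta)=1-\alpha$ by Jensen's inequality. ∎

### 5.1 The Threshold

**Theorem 4.** *Let $\eta<\eta^*$ and $1\le k\le(1-\eta/\eta^*)N$. Every $(\varepsilon,\eta,\delta)$-verifier for $k$-state samplers has cost greater than $\sqrt k$.*

*Proof.* Take $\alpha=\eta^*/2$, so that $\beta=\varepsilon$. By Lemma 5, $\mathcal G_\alpha$ is $\varepsilon$-AAU, so it is accepted with probability at least $1-\delta>2\delta$. Now apply Lemma 4. ∎

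### 5.2 The Exponent

**Theorem 5.** *Let $\gamma=\eta-\eta^*>0$ and $k=\lfloor\gamma N/(4\eta)\rfloor\ge1$. Every $(\varepsilon,\eta,\delta)$-verifier for hidden-state samplers has cost*
$$\Omega\Big(\min\Big\{\sqrt k,\ \frac{\eta\log(1/\delta)}{\gamma^3}\Big\}\Big).$$

*Proof.* Suppose the cost is $t\le\sqrt k$. Take $\alpha=\eta/2+\gamma/6\le2/3$. Then $2\alpha(1-k/N)\ge\eta$, so by Lemma 4 the sampler $\mathcal G_\alpha$ is accepted with probability at most $2\delta$. Also $\beta\ge\eta/2$, and with $\alpha_0=\eta^*/2\le1/2$,
$$0<\beta-\varepsilon=\frac{\alpha-\alpha_0}{(1-\alpha)(1-\alpha_0)}\le4\gamma .$$

We build an $\varepsilon$-AAU generator $\mathcal G'$ close to $\mathcal G_\alpha$. On a kernel where $|r-1|\le\varepsilon$ throughout the base, it copies $\mathcal G_\alpha$. On every other kernel it uses the density $r'=1+\varepsilon(u-\bar u)$, where $\bar u=\mathbb E_Pu$.

In the second case some $x$ has $|u(x)-\bar u|>\varepsilon/\beta$. This forces $\bar u$ to lie within $1-\varepsilon/\beta$ of an endpoint of $[0,1]$, and so
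$$\operatorname{Var}_Pu\le\bar u(1-\bar u)\le1-\varepsilon/\beta .$$
This small variance supplies the third power of $\gamma$. Since $r\ge1/3$,
$$\mathrm{KL}(r'P\,\|\,rP)\le\mathbb E_P\frac{(r'-r)^2}{r}\le\frac{3(\beta-\varepsilon)^3}{\beta}\le\frac{384\gamma^3}{\eta}.$$

By the chain rule, the transcripts under $\mathcal G'$ and $\mathcal G_\alpha$ have divergence at most $384t\gamma^3/\eta$. Their acceptance probabilities are at least $1-\delta$ and at most $2\delta$, respectively. The divergence is therefore $\Omega(\log(1/\delta))$. ∎

A verifier for $\eta^*$ also works for every larger $\eta$, so Theorem 5 rules out a bounded cost at $\eta=\eta^*$ too. Thus *hidden-state samplers can be verified at a cost independent of $N$ if and only if $\eta>2\varepsilon/(1+\varepsilon)$.*

## 6 Balanced Kernels

We now return to kernels of Barbarik's kind, allowing bases of any size. For each nonempty $T\subseteq R$, the formula $\varphi\wedge\bigvee_{\sigma\in T}\sigma$ gives a balanced kernel, using selector variables determined by the solution. Write $D_T$ for the output distribution on it.

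### 6.1 Lower Bound

**Theorem 6.** *Let $\eta\le1/8$, $N\ge108$ and $I\ge0$. Every balanced $(\varepsilon,\eta,\delta)$-verifier for hidden-state samplers of leakage at most $I$ has cost*
$$\Omega\big(\eta^{-2}\sqrt{\min\{N,\,1+I/\eta\}}\big).$$

The proof hides random signs, as in Paninski (2008), and handles adaptivity by a chain-rule argument in the spirit of Acharya et al. (2022).

*Proof.* For $z\in\{\pm1\}^R$, let $z_T$ be the mean of $z$ on $T$. Let the cost be $t$.

If $I<40\eta$, fix $z$ with $|z_R|\le1/3$ and use a single state with weights $1+2\eta z_x$. This sampler is $\eta$-far, and $\chi^2(D_T\|U_T)\le8\eta^2$ for every $T$. Hence $t=\Omega(\eta^{-2})$, as required.

Otherwise, put $\alpha=4\eta$ and $L=\min\{N,I/(40\eta)\}\ge1$.

*The sampler.* With probability $1-\alpha$, the state has $D_\theta=U$. With probability $\alpha$, it consists of independent counts $n_x\sim\mathrm{Poisson}((2+z_x)/L)$, and $D_\theta$ is proportional to these counts. If all counts vanish, $D_\theta=U$. On a kernel whose base has $D_\theta$-mass zero, the sampler follows $U^\mu$.

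Given their total on $T$, the counts on $T$ are multinomial. Therefore
$$|T|D_T(x)-1=\alpha F_T(z_T)(z_x-z_T),\qquad F_T(u)=\int_0^{|T|/L}e^{-y(2+u)}\,dy.\tag{2}$$
On $[-1,1]$, both $F_T$ and $|F_T'|$ are at most $b_T=\min\{1,|T|/L\}$. Note that $b_T^2/|T|\le1/L$.

Choose $z$ uniformly. Except with probability $9/N\le1/12$, we have $|z_R|\le1/3$. In that case
$$\|D-U\|_1=\alpha F_R(z_R)(1-z_R^2)\ge4\eta\cdot\frac{1-e^{-3}}3\cdot\frac89\ge\eta .$$

*Leakage.* The total count $n$ is Poisson with mean at least $N/L$, so $\mathbb E[1/n;n\ge1]\le\mathbb E[2/(n+1)]\le2L/N$. Given $n\ge1$, we have $\mathbb E\|D_\theta\|_2^2\le1/n+3/N$. Since $D(x)\ge(1-\alpha)/N$, the leakage is at most
$$\frac N{1-\alpha}\,\mathbb E_\theta\|D_\theta\|_2^2-1\le\frac{\alpha(2L+3)}{1-\alpha}\le10\alpha L\le I .$$

*Indistinguishability.* Fix the verifier's coins. Given a history, let $K$ be the divergence of the posterior of $z$ from its prior, and let $m_x$ be the posterior mean of $z_x$. Let $T$ be the next base. We use three facts.

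First, (2) gives $\chi^2(D_T\|U_T)\le\alpha^2$. The mutual information between $z$ and the history is therefore at most $\alpha^2t$, that is, $\mathbb EK\le\alpha^2t$.

Second, the prior is a product, so superadditivity of divergence and Pinsker's inequality give $\sum_xm_x^2\le2K$.

Third, $\mathbb E\exp(|T|z_T^2/4)\le\sqrt2$ under the prior. The Donsker–Varadhan inequality then bounds the posterior mean of $|T|z_T^2$ by $4K+2$.

The right side of (2) differs from $\alpha F_T(0)z_x$ by at most $2\alpha b_T|z_T|$. So, given the history, the $\chi^2$-divergence of the next output from $U_T$ is at most
$$\frac{2\alpha^2b_T^2}{|T|}\Big(\sum_xm_x^2+4(4K+2)\Big)\le\frac{2\alpha^2}L(18K+8).$$
By the chain rule, the transcript has divergence at most $2\alpha^2t(18\alpha^2t+8)/L$ from that of a perfect generator.

The acceptance probabilities differ by at least $1-2\delta-1/12>1/4$, so this divergence is at least $1/8$. Hence $\alpha^2t=\Omega(\sqrt L)$. ∎

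### 6.2 Upper Bound

Put $\Delta=\eta-\varepsilon$ and $\kappa=1+I$. Let $c$ be a sufficiently large absolute constant.

**Theorem 7.** *Let $I\ge0$ be known and $N\ge c^5\kappa/\Delta^2$. There is a balanced $(\varepsilon,\eta,\delta)$-verifier for hidden-state samplers of leakage at most $I$, with cost*
$$O\Big(\frac{1+\sqrt{I/\eta}\,\log^4(2\eta/\Delta)}{\Delta^2}\,\log\frac1\delta\Big).$$
*It uses Definition 2 only on balanced kernels.*

For $2\varepsilon\le\eta\le1/8$ and constant $\delta$, this matches Theorem 6. It also applies below $\eta^*$, where together with Theorem 4 it gives the second row of the table. At $I=0$ its order agrees, up to logarithms, with Narayanan's bound; the content is the dependence on $I$.

We need a tolerant form of the collision test (Goldreich and Ron 2000; Diakonikolas et al. 2019).

**Lemma 6.** *Let $P$ be a distribution on $M$ points and $q=MP$. Let $0<g\le2$ and $\rho=\varepsilon+g$. With $O(\sqrt M/(\rho g)+g^{-2})$ samples, one can distinguish $\|q-1\|_\infty\le\varepsilon$ from $\mathbb E|q-1|\ge\rho$ with error at most $1/3$. Expectations here are over a uniform point.*

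*Proof.* Draw $t\ge2$ samples. Let $S$ be $M$ times the fraction of colliding pairs, minus one. Then $\mathbb ES=\chi^2:=\mathbb E(q-1)^2$, and the variance formula for U-statistics gives
$$\operatorname{Var}S\le\frac4t\,\mathbb E[q(q-1)^2]+\frac{4M(1+\chi^2)}{t^2}.$$
Compare $S$ with $\varepsilon^2+\rho g/2$, and let $G$ be the distance of $\chi^2$ from this threshold.

In the first case, $G\ge\rho g/2$ and $\operatorname{Var}S\le8\rho^2/t+8M/t^2$.

In the second case, put $d=\mathbb E|q-1|\in[\rho,2]$ and $v=\operatorname{Var}|q-1|$. Then $\chi^2=d^2+v$ and $G\ge v+dg/2$. Since $\big||q-1|-d\big|\le\sqrt{Mv}$ everywhere,
$$\mathbb E[q(q-1)^2]\le\chi^2+\mathbb E|q-1|^3\le9d^2+v+4\sqrt M\,v^{3/2}.$$

In both cases,
$$\frac{\operatorname{Var}S}{G^2}=O\Big(\frac1{tg^2}+\frac{\sqrt M}{t\rho g}+\frac M{t^2\rho^2g^2}\Big),$$
and Chebyshev's inequality applies. ∎

**The algorithm.** Set
$$B=\frac{c\eta}\Delta,\qquad m=\Big\lceil\frac{c^2\sqrt\kappa}\Delta\Big\rceil,\qquad M'=\Big\lceil\frac{c^4\kappa\eta}{\Delta^2}\Big\rceil,\qquad M=\Big\lceil\frac{c\eta}\Delta+\frac{cI\eta}{\Delta^2}\Big\rceil,$$
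and let $h_0=m/(m+M')$. A round runs two tests and fails if either test fails.

1. *Echo test.* Draw $x_1,\dots,x_m$ from $D$, and fail if two coincide. Otherwise call their set $X$. Repeat $\lceil c/(\eta^2h_0)\rceil$ times: choose a fresh uniform $M'$-subset $Y$ of $R\setminus X$, and draw one sample from $D_{X\cup Y}$. Fail if the fraction of these samples in $X$ exceeds $(1+2\eta)h_0$.

2. *Subset test.* Run $\mathsf{Search}(\Delta)$ on uniform $M$-subsets $Y\subseteq R$, using Lemma 6 on $D_Y$. The score is $\xi(Y)=(\|D_Y-U_Y\|_1-\varepsilon)_+$.

The verifier takes the majority of $O(\log(1/\delta))$ rounds. The echo test catches strongly overweighted solutions, which a random subset may miss. The subset test catches all other deviations.

*Proof of Theorem 7.*

**Completeness.** For an $\varepsilon$-AAU generator, two of the $x_i$ coincide with probability at most $m^2/N\le4/c$. Each echo sample lies in $X$ with probability at most $(1+\eta)h_0$, and every subset is clean for the test of Lemma 6. By Lemmas 1 and 2, a round fails with probability at most $1/10$.

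**Soundness.** Put $w_\theta=ND_\theta$ and $\iota(x)=\operatorname{Var}_\theta w_\theta(x)/p(x)$, with $\iota(x)=0$ when $p(x)=0$. Then $\mathbb E_U\iota\le I$. Define
$$\bar p=\min\{p,B\},\qquad Z=\mathbb E_U[(p-1)(\bar p-1)].$$
Pointwise comparisons give
$$\mathbb E_U(p-B)_+\le\frac Z{B-1},\qquad\operatorname{Var}_D\bar p\le\mathbb E_U[p(\bar p-1)^2]\le BZ.\tag{3}$$
Moreover $\mathbb E_D\bar p=1+Z-\mathbb E_U(p-B)_+\ge1+Z/2$. In particular, $Z\le2B$.

*Case 1: $Z\ge50\eta$.* We show that the echo test fails. Define
$$A_\theta=\sum_{i=1}^m\frac{\bar p(x_i)}{p(x_i)}\,w_\theta(x_i),\qquad\bar A=\mathbb E_\theta A_\theta=\sum_i\bar p(x_i),\qquad V=\operatorname{Var}_\theta A_\theta .$$
Expanding $V$ and averaging over the independent $x_i$ gives
$$\mathbb EV=m\,\mathbb E_U[\bar p^2\iota]+m(m-1)\operatorname{Var}_\theta\big(\mathbb E_{D_\theta}\bar p\big)\le mB^2I+m^2BZ .$$
The last step uses the law of total variance and (3). Our parameters therefore give $\mathbb EV\le3mM'Z/c$.

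By Chebyshev's inequality for $\bar A$ and Markov's inequality for $V$, except with probability $97/c$,
$$\bar A\ge m(1+Z/3)\qquad\text{and}\qquad V\le mM'Z/32 .$$
Fix such $x_i$. We may assume that they are distinct, since otherwise the test fails. Then $A_\theta\le w_\theta(X)$.

For every state, $\mathbb E_Yw_\theta(Y)\le M'':=M'N/(N-m)$. Let $f(a)=a/(a+M'')$, which is increasing and has $f''\ge-2/M'^2$. By Jensen's inequality in $w_\theta(Y)$, an echo sample lies in $X$ with probability
$$h\ge\mathbb E_\theta f(A_\theta)\ge f(\bar A)-V/M'^2 .$$

Since $m/N\le2\Delta/c^3$, we have $(1-m/N)\bar A\ge m(1+Z/4)$. Also $m(1+Z/4)\le mB\le M'$. Hence
$$f(\bar A)\ge\frac{m(1+Z/4)}{m(1+Z/4)+M'}\ge h_0(1+Z/8).$$
Finally $V/M'^2\le h_0Z/16$, so $h\ge h_0(1+Z/16)\ge h_0(1+3\eta)$. By Lemma 1, the echo test fails with overall probability at least $9/10$.

*Case 2: $Z<50\eta$.* We show that the subset test fails. Let $H=\{x:p(x)>1\}$. For $x\in H$, put
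$$q(x)=M\,\mathbb E_Y[D_Y(x)\mid x\in Y],\qquad b=p(x)+\iota(x),\qquad\pi=\frac{M-1}{N-1}.$$
Conditioned on $x\in Y$,
$$\mathbb E_{\theta,Y}[w_\theta(x)w_\theta(Y)]=p(x)\big(M+(1-\pi)(b-1)\big)\le p(x)(M+b-1).$$
Definition 2 gives $D_Y(x)\ge\mathbb E_\theta[w_\theta(x)/w_\theta(Y)]$, reading $0/0$ as $0$. So Cauchy–Schwarz gives $q\ge p(1-\ell)$ on $H$, where
$$\ell=\frac{b-1}{M+b-1}\le\frac{p-1}M+\min\Big\{1,\frac\iota M\Big\}.$$

On $H$ we have $p\ell\le\ell+(\bar p-1)\ell+(p-B)_+$. With $d=\|D-U\|_1\ge\eta$, the expectations of these three terms over $H$ are at most
$$\frac{d/2+I}M,\qquad\frac ZM+\sqrt{\frac{ZI}M},\qquad\frac Z{B-1}.$$
The middle bound uses Cauchy–Schwarz and $\mathbb E_U(\bar p-1)^2\le Z$. Since $\mathbb E_U[p-1;H]=d/2$,
$$\mathbb E_U[q-1;H]\ge\frac\eta2\Big(1-\frac1M\Big)-\frac{I+Z}M-\sqrt{\frac{ZI}M}-\frac Z{B-1}\ge\frac\eta2-\frac\Delta4 .$$
It follows that
$$\mathbb E_Y\|D_Y-U_Y\|_1\ge2\,\mathbb E_U[q-1;H]\ge\eta-\Delta/2 .$$
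Thus $\mathbb E\xi\ge\Delta/2$, and Lemma 2 applies.

**Query complexity.** The echo test costs $O(\sqrt\kappa/(\eta\Delta))$. Since $\varepsilon+g_j\ge\max\{\eta/8,g_j\}$, the subset test costs
$$O\Big(\frac1{\Delta^2}+\frac{\sqrt M}\Delta\sum_j\frac{j^3}{\varepsilon+g_j}\Big)=O\Big(\frac1{\Delta^2}+\frac{\sqrt M}{\eta\Delta}\log^4\frac{2\eta}\Delta\Big).$$
Substituting $M$, and using $\sqrt{\Delta/\eta}\,\log^4(2\eta/\Delta)=O(1)$, gives the stated bound. ∎

## 7 Conclusion

For a non-adversarial sampler, balanced kernels already give a cost independent of $N$. For a sampler with hidden state, unequal multiplicities make the difference between a constant cost and about $\sqrt N$. They do so exactly when $\eta>2\varepsilon/(1+\varepsilon)$, and the optimal cost then grows as the inverse cube of the distance to this threshold.

Two questions remain. Theorem 7 is tight in terms of leakage, but its dependence on $\eta$ may be improvable for samplers with $k$ states. It also remains to determine which practical samplers satisfy the one-sided condition of Definition 4.
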